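# On the Expected Range of Stationary Uncorrelated Random Walks at All Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract** For a fixed horizon $n$, the largest expected range of the partial sums of uncorrelated random variables with mean zero and variance one is the value of a semidefinite program of Natarajan and Teo. It is of order $\sqrt n\ln n$. We ask how much of this growth a single strictly stationary sequence can sustain at all large horizons. For every strictly stationary sequence with these moments, we show that the lower limit of the expected range divided by $\sqrt{n\ln n}$ is at most

$$\kappa=\frac{4(\sqrt2-1)}{\pi\sqrt{\ln 2}}=0.6334\ldots,$$

and we construct an ergodic sequence that attains $\kappa$. The result extends to every continuous spectral density, with $\kappa$ multiplied by the long-run standard deviation. Over strictly stationary sequences of pairwise independent fair signs, the supremum of the same lower limit is $\sqrt3\kappa/2$.

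**Keywords** Moment bounds · Random walk · Hurst effect · Stationary sequence · Rademacher–Menshov inequality

## 1 Introduction

Given a sequence of random variables $\tilde c=(\tilde c_t)$, define its partial sums and their range at horizon $n$ as:

$$\tilde s_k=\tilde c_1+\dots+\tilde c_k,\qquad r_n(\tilde c)=\max_{k\in[n]}\tilde s_k-\min_{k\in[n]}\tilde s_k .$$

The range measures the capacity that a reservoir needs over $n$ periods. For independent standard normal steps, $E\,r_n(\tilde c)\sim\sqrt{8n/\pi}$ (Feller [4], Anis and Lloyd [1]), whereas Hurst [7] observed faster growth in natural records. Motivated by this discrepancy, Natarajan and Teo [12] formulated the moment problem

$$Z_n^*=\sup\big\{E\,r_n(\tilde c)\ \big|\ E(\tilde c_t)=0,\ E(\tilde c_t^2)=1,\ E(\tilde c_t\tilde c_k)=0\ \text{for } t\ne k\big\}\tag{1}$$

as a semidefinite program and plotted its value for $n\le 60$.

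Each point of that plot has its own extremal distribution. Hurst's observation, however, concerns the growth of the range of one time series as the horizon increases. This leads to the question of this paper: *how large can the expected range of one strictly stationary uncorrelated sequence be at all large horizons simultaneously?*

We prove that

$$\max_{\tilde c}\ \liminf_{n\to\infty}\frac{E\,r_n(\tilde c)}{\sqrt{n\ln n}}=\kappa,\tag{2}$$

where the maximum is over strictly stationary sequences with the moments in (1). The rate $\sqrt{n\ln n}$ is the geometric mean of the independent rate $\sqrt n$ and the fixed horizon rate $\sqrt n\ln n$. Informally, a large range at horizon $n$ is produced by peaks that draw on about $\ln n$ frequency bands. Under stationarity, the peaks that serve different horizons must share these bands. The constant $\kappa$ comes from the best way of nesting the peaks in time, which is repeated bisection.

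The paper is organized as follows:

(a) In Section 2, we review the known bounds for fixed horizons and for stationary sequences.

(b) In Section 3, we prove (2) and its extension to continuous spectral densities. The upper bound combines a covariance inequality with an entropy estimate on the locations of maxima. The matching sequence is explicit and ergodic.

(c) In Section 4, we show that for stationary pairwise independent fair signs the supremum in (2) is $\sqrt3\kappa/2$.

(d) In Section 5, we compare these results with $Z_n^*$. A stationary uncorrelated sequence can asymptotically attain $Z_n^*$ along a subsequence. It can attain a fixed fraction of $Z_n^*$ only on a set of horizons of doubly logarithmic density zero.

### 1.1 Terminology and Notation

Random sequences carry a tilde, $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the $L^2$ norm of a random variable. *Stationary* always means strictly stationary and indexed by all integers. We set $\tilde s_0=0$ and $\tilde s_t-\tilde s_{t-1}=\tilde c_t$ for all $t$. A mean zero stationary sequence has spectral density $f$ if $E(\tilde c_0\tilde c_t)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{it\lambda}f(\lambda)\,d\lambda$. It is a *white noise* if $f=1$. A *window* of length $n$ is a set of $n$ consecutive integers. We write

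$$\gamma=\frac{(\sqrt2-1)^2}{\ln2}=0.2475\ldots,\qquad w_n=(n\ln n)^{-3/2},\qquad \omega(L)=\sqrt L\,(\ln L)^{-3/2}.$$

Thus $\kappa=4\sqrt\gamma/\pi$, and both $\sum_{3\le n\le L}nw_n$ and $L\sum_{n>L}w_n$ are $O(\omega(L))$. Since $r_n$ is convex, Jensen's inequality gives:

$$E(\tilde c\mid\tilde d)=\tilde d\quad\Longrightarrow\quad E\,r_n(\tilde c)\ge E\,r_n(\tilde d).\tag{3}$$

## 2 Literature Review

### 2.1 Bounds for a Fixed Horizon

The order $\sqrt n\ln n$ for the maximum of partial sums of orthonormal random variables goes back to Rademacher [14] and Menshov [10]. The constant in their inequality was studied by Chobanyan, Levental and Salehi [3] and by Bednorz [2]. It is tied to the factorization norm of the triangular matrix of ones, which is $\pi^{-1}\ln n+O(1)$ (see Mathias [9], and Henzinger, Kalinin and Upadhyay [5] for sharper estimates).

Narayanan [11] showed that the order $\sqrt n\ln n$ is attained by pairwise independent signs. As in Menshov's example, his walk has a logarithmic peak at a random location. He also uses balanced blocks of signs to correct the covariances. We use both ideas.

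Natarajan and Teo [12] obtain the tight bound for each $n$ from the joint second moments of the random objective vector and the optimal decision vector. Our upper bound follows this approach, with a decision vector that aggregates all windows of all lengths.

### 2.2 Bounds for Stationary Sequences

For stationary sequences, Wu [16] proved that $\|\max_{k\le2^d}|\tilde s_k|\|\le\sum_{j=0}^d2^{(d-j)/2}\|\tilde s_{2^j}\|$. For white noise this is again of order $\sqrt n\ln n$. Peligrad and Utev [13] obtain the order $\sqrt n$ under a condition on conditional expectations. Covariances alone do not give classical behavior: stationary uncorrelated sequences, and even pairwise independent ones, can fail the central limit theorem (Herrndorf [6], Janson [8]). To the best of our knowledge, neither the order nor the constant in (2) was previously known.

## 3 Main Results

### 3.1 A Covariance Inequality

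The first lemma bounds the expected objective value in terms of the increments of the decision sequence.

**Lemma 1** *Let $(\tilde x_t,\tilde c_t)$ be jointly stationary and square integrable, with $\|\tilde s_L\|=o(L)$. Then*

$$E(\tilde x_0\tilde c_0)\le\frac1\pi\sum_{L\ge1}\frac{\|\tilde x_0-\tilde x_L\|\,\|\tilde s_L\|}{L^2-1/4}.$$

*Proof:* Let $F_x$, $F_c$ and $\nu$ be the spectral and cross-spectral measures of the uncentered second moments. Since $F_c(\{0\})=\lim\|\tilde s_L\|^2/L^2=0$, the measure $|\nu|$ has no atom at zero. The Fourier series

$$\pi|\sin(\lambda/2)|=\sum_{L\ge1}\frac{1-\cos L\lambda}{L^2-1/4}$$

can be rewritten, for $0<|\lambda|\le\pi$, as

$$1=\frac1\pi\sum_{L\ge1}\frac{1}{L^2-1/4}\,|1-e^{iL\lambda}|\cdot\left|\frac{1-e^{iL\lambda}}{1-e^{i\lambda}}\right|.$$

Integrate against $|\nu|$. The left side is at least $E(\tilde x_0\tilde c_0)$. On the right, apply the Cauchy–Schwarz inequality $\int|gh|\,d|\nu|\le(\int|g|^2dF_x)^{1/2}(\int|h|^2dF_c)^{1/2}$ to each term. The two factors are $\|\tilde x_0-\tilde x_L\|$ and $\|\tilde s_L\|$. □

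Let $\tilde c$ be stationary and square integrable. For a window $I$, let $\tau^+(I)$ and $\tau^-(I)$ be the earliest maximizer and the earliest minimizer of $\tilde s$ on $I$. Define

$$\tilde x_t^{(n)}=\sum_{I:\,|I|=n}\big(\mathbf 1\{t\le\tau^+(I)\}-\mathbf 1\{t\le\tau^-(I)\}\big).$$

Only windows containing $t$ contribute. Multiplying the summand for $I$ by $\tilde c_t$ and summing over $t$ gives the range of $\tilde s$ on $I$. By stationarity,

$$|\tilde x_t^{(n)}|\le n,\qquad E(\tilde x_0^{(n)}\tilde c_0)=E\,r_n(\tilde c).\tag{4}$$

Let $\tilde N^\pm_{n,L}$ count the windows $I$ of length $n$ with $\tau^\pm(I)\in[L]$. Then

$$\tilde x^{(n)}_1-\tilde x^{(n)}_{L+1}=\tilde N^+_{n,L}-\tilde N^-_{n,L}.\tag{5}$$

These counts lie in $[0,n+L]$ and have mean $L$ by stationarity. Hence

$$E|\tilde x_0^{(n)}-\tilde x_L^{(n)}|\le2L,\qquad\|\tilde x_0^{(n)}-\tilde x_L^{(n)}\|^2\le2L(n+L).\tag{6}$$

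### 3.2 Counting the Locations of Maxima

For $\alpha,\beta>0$, define

$$D(\alpha,\beta)=\sqrt\alpha+\sqrt\beta-\sqrt{\alpha+\beta},\qquad H(\alpha,\beta)=\alpha\ln\frac{\alpha+\beta}{\alpha}+\beta\ln\frac{\alpha+\beta}{\beta}.$$

The next lemma is the reason that bisection is optimal.

**Lemma 2** *$D(\alpha,\beta)^2\le\gamma H(\alpha,\beta)$, with equality when $\alpha=\beta$.*

*Proof:* By homogeneity, assume $\alpha+\beta=1$. The equality case is immediate. Put $u=(\alpha-\beta)^2$ and $v=2\sqrt{\alpha\beta}=\sqrt{1-u}$. Then $D=\sqrt{1+v}-1$, so

$$D^2=(\sqrt2-1)^2v^2\rho(v),\qquad\rho(v)=\left(\frac{1+\sqrt2}{1+\sqrt{1+v}}\right)^2.$$

The function $\rho$ is convex, with $\rho(1)=1$ and $\rho(0)<1.46$. For $k\ge1$, the coefficient of $u^k$ in $1-\sqrt{1-u}$ is $\binom{2k}{k}4^{-k}/(2k-1)\le3/(4k+2)$. Thus

$$\rho(v)\le1+0.46(1-v)\le1+1.38\sum_{k\ge1}\frac{u^k}{4k+2}.$$

The power series of the entropy is $H=\sum_{j\ge1}(1-u^j)/(2j(2j-1))$. Since $\sum_{j>k}1/(4j^2-1)=1/(4k+2)$, we get

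$$\frac H{v^2}=\sum_{k\ge0}u^k\sum_{j>k}\frac1{2j(2j-1)}\ge\ln2+\sum_{k\ge1}\frac{u^k}{4k+2}.$$

As $1.38\ln2<1$, it follows that $H\ge v^2\rho(v)\ln2$. □

We can now estimate the counts for many horizons together.

**Lemma 3** *For integers $3\le L\le G$, let $\tilde W^\pm=\sum_{L<n\le G}w_n\tilde N^\pm_{n,L}$. As $L\to\infty$, uniformly in $G$,*

$$\|\tilde W^\pm\|^2\le8\gamma L\left(\frac1{\ln^2L}-\frac1{\ln^2G}\right)+o\!\left(\frac L{\ln^2L}\right).$$

*Proof:* It suffices to treat maxima. Fix a sample path and rank the times by the value of $\tilde s$, with ties resolved in favor of the earlier time. Consider the blocks $((b-1)L,bL]$ for $b\in[M]$, each ranked by its best time. Add artificial indices $0$ and $M+1$ that outrank all blocks. Let $b^-<b<b^+$ be the nearest indices on either side that outrank $b$, and put $\alpha_b=(b-b^-)L$ and $\beta_b=(b^+-b)L$. This is the Cartesian tree of the ranking (Vuillemin [15]).

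*Step 1: The windows whose maximum lies in one block.* Define

$$\phi_n(\alpha,\beta)=\min(\alpha,n)+\min(\beta,n)-\min(\alpha+\beta,n)=\big(\min(\alpha,n)+\min(\beta,n)-n\big)^+ .$$

Suppose $G\le bL\le(M+1)L-G$, and move the origin to $bL$. A window $\{k,\dots,k+n-1\}$ with $n\le G$ whose maximizer lies in block $b$ meets that block and contains no whole block of higher rank. Therefore

$$-L-\min(\alpha_b,n)<k\le\min(0,\beta_b-n).$$

If $b^-$ or $b^+$ is artificial, the corresponding restriction holds because $\alpha_b\ge n$ or $\beta_b\ge n$. There are thus at most $L+\phi_n(\alpha_b,\beta_b)$ such windows. The translate $\tilde W_b$ of $\tilde W^+$ to block $b$ satisfies

$$\tilde W_b\le\Phi_b+O(\omega(L)),\qquad\Phi_b=\sum_{L<n\le G}w_n\phi_n(\alpha_b,\beta_b).\tag{7}$$

*Step 2: A bound on $\Phi_b$.* Write $\alpha=\min(\alpha_b,\beta_b)\ge L$ and $\beta=\max(\alpha_b,\beta_b)$. The function $x\mapsto\phi_x(\alpha,\beta)$ is 1-Lipschitz, lies in $[0,x]$, and satisfies $\int_0^\infty x^{-3/2}\phi_x\,dx=4D(\alpha,\beta)$. Hence $\sum_{n\ge2}n^{-3/2}\phi_n\le4D+2$.

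The terms with $n\le\alpha/\ln^4\alpha$ contribute at most $2\sqrt\alpha/\ln^2\alpha$ to $\Phi_b$. For the other terms, $\ln n\ge(1-o(1))\ln\alpha$. Since $D\ge(2-\sqrt2)\sqrt\alpha$, we obtain $\Phi_b\le(4+o(1))D/(\ln\alpha)^{3/2}$. Lemma 2 and $D^2\le\alpha\le5\gamma\alpha$ now give

$$\Phi_b^2\le(16\gamma+o(1))\frac{\min\{H(\alpha,\beta),5\alpha\}}{\ln^3\alpha}.\tag{8}$$

*Step 3: A telescoping potential.* Define the nonincreasing function

$$p(g)=\big((\ln g)^{-2}-(\ln G+6)^{-2}\big)^+,$$

and let $\Psi(g)=g\,p(g)$. Put

$$\Delta_b=\Psi(\alpha)+\Psi(\beta)-\Psi(\alpha+\beta)=\alpha\big(p(\alpha)-p(\alpha+\beta)\big)+\beta\big(p(\beta)-p(\alpha+\beta)\big)\ge0.$$

Insert the points $bL$ into $[0,(M+1)L]$ from the highest rank to the lowest. The point $bL$ splits a gap of length $\alpha_b+\beta_b$ into gaps of lengths $\alpha_b$ and $\beta_b$. Consequently

$$\sum_{b\in[M]}\Delta_b=(M+1)\Psi(L)-\Psi((M+1)L)\le(M+1)\Psi(L).\tag{9}$$

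Suppose $\alpha\le G$. For $\alpha\le g\le g'\le e^6\alpha$, we have $p(g)-p(g')\ge2\ln(g'/g)/(\ln\alpha+6)^3$. If $\beta\le e^5\alpha$, apply this to both terms of $\Delta_b$. Otherwise keep the first term and use $p(\alpha+\beta)\le p(e^5\alpha)$. In both cases,

$$\Delta_b\ge\frac{2\min\{H(\alpha,\beta),5\alpha\}}{(\ln\alpha+6)^3},$$

so (8) gives $\Phi_b^2\le(8\gamma+o(1))\Delta_b$.

The points $bL$ with $\alpha>G$ are more than $G$ apart from each other and from the endpoints. There are at most $(M+1)L/G$ of them, and each has $\Phi_b=O(\omega(G))$. They contribute $O(ML/\ln^3L)$ to $\sum_b\Phi_b^2$. With (9), every sample path satisfies

$$\frac1{M+1}\sum_{b\in[M]}\Phi_b^2\le(8\gamma+o(1))\Psi(L)+O(L/\ln^3L).$$

Here $\Psi(L)=L(\ln^{-2}L-\ln^{-2}G)+O(L/\ln^3L)$. Every $\tilde W_b$ has the law of $\tilde W^+$, and (7) holds for all but $O(G/L)$ blocks. Apply Minkowski's inequality to (7), square, take expectations and let $M\to\infty$. □

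### 3.3 Constructing Sequences with a Large Range

The next lemma places a randomly displaced peak and trough near every time $k$, with amplitude $\tilde A_k$.

**Lemma 4** *Let $\tilde A$ be a bounded nonnegative stationary sequence. Let $\ell$ be a positive integer and $\epsilon\ge\pi/\ell$. Let $a\ge0$ be a bounded even measurable function on $[-\pi,\pi]$ that vanishes on $(-\epsilon,\epsilon)$. Let the $\tilde u_k^\pm$ be independent, uniform on $\{0,\dots,\ell-1\}$, and independent of $\tilde A$. Define*

$$\psi(t)=\frac1\pi\int_0^\pi\frac{a(\lambda)\cos t\lambda}{2\sin(\lambda/2)}\,d\lambda,\qquad\tilde y_t=\sum_k\tilde A_k\big(\psi(t-k-\tilde u_k^+)-\psi(t-k-\tilde u_k^-)\big).$$

*Then $\tilde d_t=\tilde y_t-\tilde y_{t-1}$ is stationary, has mean zero, and has a spectral density at most $2E(\tilde A_0^2)a^2$. For $n\ge\ell$,*

$$E\,r_n(\tilde d)\ge\frac2\pi\left(1-\frac{\pi^2}{\ell^2\epsilon^2}\right)\left(\int_0^\pi\frac{a(\lambda)}\lambda\,d\lambda\right)E\max_{k\in[n-\ell+1]}\tilde A_k .$$

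*Proof:* Given $\tilde A$, the summands are independent and centered. Since $\psi$ is square summable, the series converges in $L^2$. Let $\varphi$ be the characteristic function of $\tilde u_0^+$. We have

$$E(\tilde y_0\tilde y_t)=2E(\tilde A_0^2)\sum_k\operatorname{Cov}\big(\psi(-k-\tilde u_0^+),\psi(t-k-\tilde u_0^+)\big).$$

By Parseval's identity, $\tilde d$ has spectral density $2E(\tilde A_0^2)a^2(1-|\varphi|^2)$.

Condition on $\tilde A$, and let $k$ maximize $\tilde A_k$ on $[n-\ell+1]$. Both times $k+\tilde u_k^\pm$ lie in $[n]$, so $r_n(\tilde d)\ge\tilde y_{k+\tilde u_k^+}-\tilde y_{k+\tilde u_k^-}$. The summands with other indices are centered and independent of these times. The conditional mean of this difference is therefore

$$2\tilde A_k\big(\psi(0)-E\psi(\tilde u_0^+-\tilde u_0^-)\big)=\frac{2\tilde A_k}\pi\int_0^\pi\frac{a(\lambda)(1-|\varphi(\lambda)|^2)}{2\sin(\lambda/2)}\,d\lambda .$$

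Finally, use $|\varphi(\lambda)|\le\pi/(\ell\lambda)$ and $2\sin(\lambda/2)\le\lambda$. □

The amplitudes will follow a dyadic pattern whose unit of length is random.

**Lemma 5** *For integers $Q\ge2$ and $K\ge1$, there is a sequence $\tilde A$, given by a function of a stationary irreducible aperiodic finite Markov chain, such that:*

*(a) $0\le\tilde A_k\le\sqrt{2^{K+1}Q}$, the nonzero terms are at least $Q$ apart, and $2E(\tilde A_0^2)\le K+2$.*

*(b) For every $n\ge1$,*

$$E\max_{k\in[n]}\tilde A_k\ge\frac{(1-1/Q)(1-2^{-1/2})}{\ln2+1/Q}\int_Q^{2^{K+1}Q}\min(g,n)\,g^{-3/2}\,dg .$$

*Proof:* A cell of type $q\in\{Q,\dots,2Q-1\}$ has length $T_q=q2^K+1$. For $j\in[2^K]$, its entry at position $qj$ is $\sqrt{q2^\nu}$, where $2^\nu$ is the largest power of two dividing $j$. Its other entries are zero. Concatenate independent cells, choosing type $q$ with probability proportional to $1/(qT_q)$.

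The type and position form an irreducible Markov chain. It is aperiodic because $T_Q$ and $T_{Q+1}$ are coprime. In its stationary law, the type has probability proportional to $1/q$ and the position is conditionally uniform. Part (a) follows, since the squared entries of a cell sum to $q2^K(K/2+1)$.

Condition on the type $q$ at time 1, and on the position not being the last one. The latter event has conditional probability at least $1-1/Q$. For $0\le\nu\le K$, the window $[n]$ contains a position of this cell divisible by $q2^\nu$ with probability $\min(1,n/(q2^\nu))$. Since $\sqrt{q2^\mu}\ge(1-2^{-1/2})\sum_{\nu=0}^{\mu}\sqrt{q2^\nu}$, the conditional expected maximum is at least

$$(1-2^{-1/2})\sum_{\nu=0}^K\frac{\min(q2^\nu,n)}{\sqrt{q2^\nu}} .$$

The function $\min(g,n)g^{-3/2}$ is decreasing. Its integral over $[q2^\nu,(q+1)2^\nu]$ is therefore at most $1/q$ times the term with index $\nu$. These intervals cover $[Q,2^{K+1}Q]$. Averaging over $q$ and using $\sum_q1/q\le\ln2+1/Q$ proves (b). □

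### 3.4 The Tight Bound

**Theorem 1**

*(a) Let $\tilde c$ be stationary with mean zero, finite variance and $\limsup_L\|\tilde s_L\|/\sqrt L\le\sigma<\infty$. Then*

$$\liminf_{n\to\infty}\frac{E\,r_n(\tilde c)}{\sqrt{n\ln n}}\ \le\ \limsup_{N\to\infty}\frac1{\ln\ln N}\sum_{n=3}^N\frac{E\,r_n(\tilde c)}{(n\ln n)^{3/2}}\ \le\ \kappa\sigma.\tag{10}$$

*(b) Let $f\ge0$ be continuous and even on $[-\pi,\pi]$, and let $\sigma=\sqrt{f(0)}$. There is a stationary ergodic sequence with mean zero and spectral density $f$ for which both inequalities in (10) are equalities.*

By Fejér's theorem, part (a) applies to every sequence with the spectral density in part (b). The case $f=1$ is (2).

*Proof:*

*Step 1: The upper bound.* The first inequality in (10) follows from $\sum_{n=3}^N1/(n\ln n)\sim\ln\ln N$. For the second, let $\tilde x=\sum_{n=3}^Nw_n\tilde x^{(n)}$. By (4), the sum in (10) equals $E(\tilde x_0\tilde c_0)$.

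Let $3\le L\le N$. By (4), the horizons $n\le L$ contribute $O(\omega(L))$ to $\|\tilde x_0-\tilde x_L\|$. For the other horizons, use (5) and Lemma 3 with $G=N$. Nonnegativity gives $\|\tilde W^+-\tilde W^-\|^2\le\|\tilde W^+\|^2+\|\tilde W^-\|^2$. Hence, as $L\to\infty$ and uniformly in $N\ge L$,

$$\|\tilde x_0-\tilde x_L\|\le(4\sqrt\gamma+o(1))\frac{\sqrt L}{\ln L}.\tag{11}$$

For each fixed $L$, this norm is bounded uniformly in $N$, by (6) and $\sum_nw_n\sqrt n<\infty$. For $L>N$, it is $O(\omega(N))$ by (4), so these $L$ contribute $o(1)$ to the series in Lemma 1. That lemma gives

$$E(\tilde x_0\tilde c_0)\le\sum_{L=3}^N\frac{4\sqrt\gamma\,\sigma+o(1)}{\pi L\ln L}+O(1)=(\kappa\sigma+o(1))\ln\ln N .$$

*Step 2: An extremal sequence.* For $m\ge4$, set

$$Q_m=2^{m^2-\lceil\sqrt m\rceil},\qquad K_m=2m+2\lceil\sqrt m\rceil,\qquad j_m=(m-1)^2\ln2,\qquad\epsilon_m=e^{-j_m},$$

and define $\theta_m>0$ by

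$$\theta_m^2=\frac{j_m^{-2}-j_{m+1}^{-2}}{K_m+2}\sim\frac{2\ln2}{j_m^3}.\tag{12}$$

Construct independent sequences $\tilde d^{(m)}$ by Lemma 4. Use the amplitudes of Lemma 5 with parameters $Q_m$ and $K_m$, take $\ell=Q_m$ and $\epsilon=\epsilon_m$, and let

$$a_m(\lambda)=\theta_m\sqrt{f(\lambda)}\,\ln(1/|\lambda|)\,\mathbf 1\{\epsilon_m\le|\lambda|\le1\}.$$

Note that $Q_m\epsilon_m\ge\pi$ and $Q_m\epsilon_m\to\infty$. The spectral densities $f_m$ of these sequences vanish for $|\lambda|\ge1$. For $\xi=\ln(1/|\lambda|)>0$, they satisfy

$$\sum_mf_m(\lambda)\le f(\lambda)\,\xi^2\sum_{m:\,j_m\ge\xi}\big(j_m^{-2}-j_{m+1}^{-2}\big)\le f(\lambda).\tag{13}$$

Thus $\sum_m\tilde d^{(m)}_t$ converges in $L^2$. Obtain $\tilde c$ by adding an independent Gaussian moving average with spectral density $f-\sum_mf_m$. Then $\tilde c$ has spectral density $f$.

The sequence $\tilde c$ is a shift-equivariant function of countably many independent sequences, each of which is i.i.d. or a stationary irreducible aperiodic Markov chain. Mixing, in the sense of ergodic theory, is preserved by such products and functions. Hence $\tilde c$ is ergodic.

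*Step 3: Its expected range.* Given $n$, choose $m$ with $2^{m^2}\le n<2^{(m+1)^2}$. As $n\to\infty$, we have $j_m\sim\ln n$, $Q_m=o(n)$ and $n=o(2^{K_m+1}Q_m)$. The integral in Lemma 5(b), at horizon $n-Q_m+1$, is therefore $(4-o(1))\sqrt n$. By continuity of $f$,

$$\int_0^\pi\frac{a_m(\lambda)}\lambda\,d\lambda=\theta_m\int_0^{j_m}\xi\sqrt{f(e^{-\xi})}\,d\xi=(\sigma+o(1))\frac{\theta_mj_m^2}2 .$$

Combining (3), Lemma 4 and (12),

$$E\,r_n(\tilde c)\ge E\,r_n(\tilde d^{(m)})\ge(\sigma-o(1))\frac{\sqrt{2j_m\ln2}}{\pi}\cdot\frac{4(1-2^{-1/2})}{\ln2}\sqrt n=(\kappa\sigma-o(1))\sqrt{n\ln n}.$$

Together with part (a), this proves part (b). □

## 4 Random Walks with Pairwise Independent Steps

The rate $\sqrt{n\ln n}$ does not require heavy tails. It survives for steps that are fair signs, although the constant changes.

**Theorem 2** *Over stationary sequences of pairwise independent random variables that are uniform on $\{-1,1\}$,*

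$$\sup_{\tilde c}\ \liminf_{n\to\infty}\frac{E\,r_n(\tilde c)}{\sqrt{n\ln n}}=\frac{\sqrt3}2\kappa\approx0.549 .$$

*The upper bound holds for every bounded stationary white noise.*

Here the sequences are not required to be ergodic, and we do not claim that the supremum is attained.

*Proof:*

*Step 1: The upper bound.* Suppose $|\tilde c_t|\le B$. Let $h_n=\lceil\sqrt n\rceil$, and smooth the decision sequences as follows:

$$\tilde z_t^{(n)}=\frac1{h_n}\sum_{k=0}^{h_n-1}\tilde x_{t+k}^{(n)},\qquad\tilde z=\sum_{n=3}^Nw_n\tilde z^{(n)}.$$

By (4) and (6), $|E(\tilde z_0^{(n)}\tilde c_0)-E\,r_n(\tilde c)|\le2Bh_n$. Since $\sum_nw_nh_n<\infty$, the sum in (10) equals $E(\tilde z_0\tilde c_0)+O(1)$.

Let $3\le L\le N$. By (6), $\|\tilde z_0^{(n)}-\tilde x_0^{(n)}\|=O(n^{3/4})$. Replacing $\tilde z^{(n)}$ by $\tilde x^{(n)}$ for all $n\le L^2$ therefore changes $\|\tilde z_0-\tilde z_L\|$ by $O(\omega(L))$. For $n>L^2$, use the identity

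$$\tilde z_0^{(n)}-\tilde z_L^{(n)}=\frac1{h_n}\sum_{k=0}^{L-1}\big(\tilde x_k^{(n)}-\tilde x_{k+h_n}^{(n)}\big).$$

By (6), its norm is at most $2Ln^{1/4}$, so these horizons also contribute $O(\omega(L))$ in total.

We may now apply Lemma 3 with $G=\min(N,L^2)$. Since $\ln^{-2}L-\ln^{-2}G\le\frac34\ln^{-2}L$, the bound (11) holds for $\tilde z$ with an extra factor $\sqrt3/2$. The estimates for fixed $L$ and for $L>N$ are preserved by averaging. Lemma 1 completes this step as before.

*Step 2: Peaks with small increments.* Fix $\eta\in(0,1)$. Let $\zeta$ be a smooth nondecreasing function equal to 0 on $[0,1]$ and to 1 on $[2,\infty)$. Put $\delta_m=2^{-(m+2)^2/2}$. For $m\ge m_0$, where $m_0$ is large, construct $\tilde d^{(m)}$ as in Theorem 1, but with

$$a_m(\lambda)=(1-\eta)\sqrt{4/3}\;\theta_m\ln(1/|\lambda|)\,\zeta(|\lambda|/\epsilon_m)\big(1-\zeta(|\lambda|/\delta_m)\big).$$

If $a_m(\lambda)\ne0$, then $\xi=\ln(1/|\lambda|)$ satisfies $\xi\le j_m<j_{m+1}\le2\xi$. The telescoping sum in (13) is now at most $3/(4\xi^2)$. Hence $\tilde d=\sum_{m\ge m_0}\tilde d^{(m)}$ has a spectral density $f_d\le(1-\eta)^2$, supported on $|\lambda|\le2\delta_{m_0}$.

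Since $\ln(1/\delta_m)\sim j_m/2$, the integral $\int_0^{j_m}\xi\,d\xi$ in Step 3 of Theorem 1 is replaced by $(3/4+o(1))$ times itself. That calculation gives

$$E\,r_n(\tilde d)\ge\Big((1-\eta)\tfrac{\sqrt3}2\kappa-o(1)\Big)\sqrt{n\ln n}.\tag{14}$$

We next bound the increments. The kernel $\psi_m$ of Lemma 4 satisfies

$$\psi_m(t)-\psi_m(t-1)=-\frac1\pi\int_0^\pi a_m(\lambda)\sin\big((t-\tfrac12)\lambda\big)\,d\lambda .$$

As $\theta_mj_m=O(1)$, we have $\int|a_m|=O(\delta_m)$ and $\int|a_m''|=O(1/\epsilon_m)$. A direct estimate and two integrations by parts show that this difference is $O(\min\{\delta_m,\epsilon_m^{-1}t^{-2}\})$. For each sign, a window of length $Q_m$ contains at most two of the points $k+\tilde u_k^\pm$ with $\tilde A_k\ne0$. By Lemma 5(a), almost surely

$$|\tilde d_t^{(m)}|=O\Big(\sqrt{2^{K_m+1}Q_m}\,\big(\delta_m+\epsilon_m^{-1}Q_m^{-2}\big)\Big)=O(2^{-m/2}),$$

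with deterministic constants. Thus $|\tilde d_t|\le\eta$ when $m_0$ is large.

*Step 3: Rounding to signs.* Fix an even integer $P\ge2/\eta^2$. Let $\tilde b$ be a concatenation of independent uniformly random sign strings of length $P$ and sum zero, shifted uniformly modulo $P$. Its covariance at a lag $t\neq0$ is $-(1-|t|/P)^+/(P-1)$. Hence $\sqrt{1-1/P}\,\tilde b$ has spectral density $1-f_0$, where

$$f_0(\lambda)=\frac{\sin^2(P\lambda/2)}{P^2\sin^2(\lambda/2)},\qquad f_0(0)=1,\qquad\frac1{2\pi}\int_{-\pi}^\pi f_0=\frac1P .$$

Choose $m_0$ so large that also $f_d\le f_0$, and put $v=\frac1{2\pi}\int(f_0-f_d)\le1/P$. Let $\tilde e_t=\sqrt{2v}\cos(\Lambda t+\Theta)$, where $\Lambda$ has density proportional to $f_0-f_d$ and $\Theta$ is an independent uniform angle. This sequence is stationary, has spectral density $f_0-f_d$, and is bounded by $\eta$.

With independent summands, $\tilde g=\sqrt{1-1/P}\,\tilde b+\tilde d+\tilde e$ is a white noise with $|\tilde g_t|\le1+2\eta$. Given $\tilde g$, draw independent signs $\tilde c_t$ with means $\tilde g_t/(1+2\eta)$. These signs are stationary, centered and uncorrelated, and hence pairwise independent. By (3), $E\,r_n(\tilde c)\ge E\,r_n(\tilde d)/(1+2\eta)$. Apply (14) and let $\eta\downarrow0$. □

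## 5 Comparison with the Semidefinite Programming Bound

We first record the growth of (1). Part (a) below is a close relative of the factorization estimates in Section 2.1 and is included as a benchmark. Part (b) shows that the lower limit in (2) cannot be replaced by an upper limit.

**Proposition 1**

*(a) $Z_n^*=(\sqrt2/\pi+o(1))\sqrt n\ln n$.*

*(b) Some stationary white noise satisfies $\limsup_nE\,r_n(\tilde c)/Z_n^*=1$.*

*Proof:*

*Step 1: The upper bound.* Take a vector feasible in (1), with expected range $R$ and decision vector $\mathbf 1\{t\le\tau^+([n])\}-\mathbf 1\{t\le\tau^-([n])\}$. Multiply both vectors by the same independent fair sign. Concatenate independent copies of this pair and shift uniformly modulo $n$.

The result is a stationary pair $(\tilde x,\tilde c)$ in which $\tilde c$ is a white noise and $E(\tilde x_0\tilde c_0)=R/n$. The random signs make the contributions of different copies orthogonal, so $\|\tilde x_0-\tilde x_L\|^2\le\min(2L/n,4)$. Lemma 1 gives $R\le\pi^{-1}\sqrt{2n}\ln n+O(\sqrt n)$.

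*Step 2: The lower bound.* Fix $\delta\in(0,1]$. In Lemma 4, take $\ell=\lceil n/\ln n\rceil$, $\epsilon=(\ln n)^2/n$ and $q=n-\ell+1$. Let $\tilde A$ be the indicator of a uniformly random residue class modulo $q$. Let $a=\sqrt{q/2}$ on the band $\epsilon\le|\lambda|<\delta$ and $a=0$ elsewhere.

The resulting sequence has spectral density at most 1, supported on this band. Its expected range is at least $(1-o(1))\pi^{-1}\sqrt{2n}\ln(\delta/\epsilon)$. Adding an independent Gaussian sequence to make the density equal to 1 proves (a), by (3).

For (b), use horizons $n_1<n_2<\cdots$, taking the $\delta$ of each horizon to be the $\epsilon$ of the preceding one. Choose them so that $\ln n_{k-1}=o(\ln n_k)$. The bands are disjoint, so the sum of independent sequences of this form can again be completed to a white noise. □

Theorem 1 shows that such horizons are necessarily rare.

**Corollary 1** *For every stationary white noise $\tilde c$ and every $\eta>0$, the set $\mathcal H=\{n\ge3: E\,r_n(\tilde c)\ge\eta Z_n^*\}$ satisfies*

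$$\sum_{n\in\mathcal H,\ n\le N}\frac1{n\ln n}=o(\ln\ln N).$$

*Proof:* Fix $C>0$. By Proposition 1(a), $E\,r_n(\tilde c)\ge C\sqrt{n\ln n}$ for all large $n\in\mathcal H$. By (10), the sum is at most $(\kappa/C+o(1))\ln\ln N$. Let $C\to\infty$. □

Strict stationarity is essential here. Concatenate independent nearly extremal vectors for (1) of lengths $1,2,4,\dots$. This sequence has the first two moments of a white noise. Its first $n$ terms contain one of these vectors of length greater than $n/4$, so its expected range is at least $(1/2-o(1))Z_n^*$ at all horizons.

In hydrology one often uses the adjusted range, which is the range of $\tilde s_k-(k/n)\tilde s_n$. It differs from $r_n(\tilde c)$ by at most $|\tilde s_n|$, whose expectation is $O(\sqrt n)$. Theorems 1 and 2 therefore hold for the adjusted range with the same constants.

## 6 Conclusions

We have determined the growth of the expected range that one stationary sequence with a given continuous spectral density can sustain at all large horizons. For white noise it is $\kappa\sqrt{n\ln n}$. This exceeds the independent value, and falls below the semidefinite programming bound, by factors of order $\sqrt{\ln n}$. Strict stationarity thus carries information that the moment bounds for separate horizons do not detect.

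Two questions remain open. The first is whether the supremum in Theorem 2 is attained, and whether it is attained by an ergodic sequence. The second is to find the optimal constant under a finite moment of order $p>2$, which must lie between $\sqrt3\kappa/2$ and $\kappa$.
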